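# A SHORT PROOF OF FINITE TERMINATION FOR TANABE'S DUAL RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Tanabe's theorem that his modified Gauss-Newton method, in exact arithmetic, reaches a least squares solution of the primal-dual system of a linear program in finitely many steps. The point reached is an optimal pair whenever one exists. The proof shows that every step but the last either lowers the sum of squared violations by a fixed amount or strictly enlarges the set of active constraints. The steps can therefore be counted directly, with no preliminary convergence theorem. No assumption of rank, nondegeneracy, boundedness or consistency is made, and the count gives an explicit bound depending on the data and the starting point.

## 1. INTRODUCTION

By duality, a linear program amounts to a system of linear inequalities on a subspace. Tanabe [10] proposed to minimize the sum of the squared violations of this system by Gauss-Newton steps with exact linear search. His main result [10, Theorems 3.14 and 3.18] is that the iteration is finite, whether or not the system is consistent. Essentially the same iteration, on the whole space, is known as Han's algorithm [5]. Finite variants are due to Bramley and Winnicka [1] and Pınar [9]. Mangasarian [8] proved finite termination of a related Newton method for a strongly convex function. Here, however, the level sets and the set of minimizers may be unbounded.

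The proof in [10] has three stages. The gradients are shown to tend to zero. The set of minimizers and the polyhedral cells touching it are then analysed, in order to locate the late iterates. Finally the active set is shown to grow in those cells. This takes nine lemmas and separate arguments for consistent and inconsistent systems. As I recall them, the proofs in [1, 5, 9] also establish convergence first and then argue near the solution set; I have not rechecked their full texts.

The proof below dispenses with the first two stages. It divides the steps according to the signs of the residual of the least squares subproblem, a vector with only finitely many possible values. As a result,

(1) it consists of two short lemmas about a single step and a count, with no limit or compactness argument, and

(2) it uses nothing about the set of minimizers, not even that it is nonempty, so that the consistent and inconsistent cases are treated together.

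The growth of the active set is Tanabe's idea, from the proof of [10, Theorem 3.14]. The estimate in Lemma 3.1 is the usual quadratic bound for a descent step. That a least squares residual depends only on its index set is familiar from active set methods such as that of Lawson and Hanson [7]. What I believe to be new is the use of the signs of this residual in place of the convergence analysis. The two inner routines of [10] play no part in the count; their finiteness is checked in section 4.

The notation is as follows.

$F^t$, $F^\dagger$, $\mathrm{Im}\,F$ : transpose, Moore-Penrose inverse and range of a matrix $F$.

$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ : Euclidean inner product, and Euclidean or induced matrix norm.

$u_-$ : the vector with entries $\min(u_i,0)$.

$u_J$, $F_J$ : the vector $u$ or matrix $F$ with its rows outside the index set $J$ replaced by zeros.

## 2. FORMULATION OF THE PROBLEM

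The primal problem is to maximize $c^tx$ over $x=(x_1,x_2)\in R^n$ subject to

$$A_{11}x_1+A_{12}x_2=b_1,\qquad A_{21}x_1+A_{22}x_2\le b_2,\qquad x_2\ge0. \tag{1}$$

Its dual is to minimize $b^ty$ over $y=(y_1,y_2)\in R^m$ subject to

$$A_{11}^ty_1+A_{21}^ty_2=c_1,\qquad A_{12}^ty_1+A_{22}^ty_2\ge c_2,\qquad y_2\ge0. \tag{2}$$

Put $z=(x,y)$ and write each equation as two inequalities. Then (1) and (2) become a system of $M=2(m+n)$ inequalities

$$\phi(z)\equiv Bz+h\ge0 .$$

Let $L$ be the subspace $\{z: c^tx=b^ty\}$ and let $S=\{z\in L:\phi(z)\ge0\}$. The duality theorem [3] states that $S$ is the set of pairs of optimal solutions, and that it is nonempty as soon as either problem has an optimal solution. This serves only to interpret the result. In all the arguments, $B$ may be any real matrix with $M$ rows, $h$ any vector and $L$ any subspace.

Let $P$ be the orthogonal projector onto $L$ and put $G=BP$, so that $\phi(z)=Gz+h$ on $L$. For $z\in L$ define the active set, the vector of violations and the function to be minimized by

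$$A(z)=\{i:\phi_i(z)\le0\},\qquad v(z)=\phi(z)_-,\qquad V_L(z)=\|v(z)\|^2 .$$

The function $V_L$ is convex and continuously differentiable, and its gradient on $L$ is $2G^tv(z)$. Hence $z\in L$ minimizes $V_L$ if and only if

$$G^tv(z)=0. \tag{3}$$

Such a point is called critical.

## 3. FINITE TERMINATION OF THE GAUSS-NEWTON METHOD

**MGNCG ALGORITHM** [10]: Start from any $z_0\in L$. If $z_j$ is critical, stop. Otherwise put $J=A(z_j)$ and

$$\Delta_j=-G_J^\dagger\, v(z_j),\qquad z_{j+1}=z_j+\rho_j\Delta_j, \tag{4}$$

where $G_J^\dagger$ means $(G_J)^\dagger$ and $\rho_j$ is any real number minimizing $V_L(z_j+\rho\Delta_j)$.

The point $z_j+\Delta_j$ is the point $\tilde z_{j+1}$ of [10, (20)], where the rows of $G$ and $-h$ indexed by $J$ are written $F(z_j)P_L$ and $d(z_j)$. Tanabe takes $\rho_j=1$ when $V_L(\tilde z_{j+1})=0$, which is one of the choices allowed here.

The iterates stay in $L$ because $\mathrm{Im}\,G_J^\dagger=\mathrm{Im}\,G_J^t\subset L$. A minimizing $\rho_j$ exists because the line is a finite union of closed intervals on each of which $V_L$ is a nonnegative polynomial of degree at most two.

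Consider one step, and abbreviate

$$z=z_j,\qquad J=A(z),\qquad \Delta=\Delta_j,\qquad w=G\Delta,\qquad g=\|w_J\|^2 .$$

Thus $\phi(z+\rho\Delta)=\phi(z)+\rho w$ and $v(z)=\phi(z)_J=G_Jz+h_J$. The residual of the least squares subproblem is

$$r\equiv\phi(z+\Delta)_J=v(z)+w_J=(I-G_JG_J^\dagger)\,h_J . \tag{5}$$

The last expression *depends on $J$ alone*. It also shows that $G^tr=G_J^tr=0$. Therefore

$$\langle r,w\rangle=0,\qquad \langle v(z),w\rangle=-g<0 . \tag{6}$$

The inequality is strict because $g=0$ would give $v(z)=r$, and $z$ would be critical.

We fix two constants, letting $J$ range over the finitely many subsets of $\{1,\dots,M\}$. Let $\mu$ be the smallest positive number that occurs as an entry of one of the vectors $(I-G_JG_J^\dagger)h_J$, with $\mu=1$ if there is none. Let $K$ be the largest of $1$ and the numbers $\|GG_J^\dagger\|^2$. By (4) we have $\Delta=G_J^\dagger G_J\Delta=G_J^\dagger w_J$, so that

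$$\|w\|^2\le Kg. \tag{7}$$

**LEMMA 3.1:** If $r$ has a positive entry, then $V_L(z_{j+1})\le V_L(z_j)-\mu^2/K$.

Proof) If $r_i>0$, then $i\in J$ and $w_i=r_i-v_i(z)\ge r_i\ge\mu$. Hence $g\ge\mu^2$. For real $a,b$ we have $|(a+b)_-|\le|(a_-+b)_-|\le|a_-+b|$. Comparing $\rho_j$ with the step length $1/K$, and using (6) and (7), we obtain

$$V_L(z_{j+1})\le V_L(z+\Delta/K)\le\|v(z)+w/K\|^2=V_L(z)-\frac{2g}{K}+\frac{\|w\|^2}{K^2}\le V_L(z)-\frac gK .\qquad\square$$

**LEMMA 3.2:** If $r\le0$, then $z_{j+1}$ is critical or $A(z_{j+1})\supsetneq A(z_j)$.

Proof) If $z+\Delta$ violates no constraint outside $J$, then $v(z+\Delta)=r$. Since $G^tr=0$, the point $z+\Delta$ minimizes $V_L$, and hence so does $z_{j+1}$.

Suppose that $z+\Delta$ violates some constraint outside $J$. For $0\le\rho\le1$ we have

$$\phi(z+\rho\Delta)_J=(1-\rho)\,v(z)+\rho\, r\le0 . \tag{8}$$

The function $W(\rho)=\langle v(z+\rho\Delta),w\rangle$ is half the derivative of $V_L(z+\rho\Delta)$, so it is nondecreasing and vanishes at $\rho_j$. By (6) and (8),

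$$W(\rho)=-(1-\rho)\,g+\sum_{i\notin J}v_i(z+\rho\Delta)\,w_i\qquad(0\le\rho\le1). \tag{9}$$

Every constraint $i\notin J$ violated at $z+\Delta$ has passed from a positive to a negative value, so it has $w_i<0$. Thus $W(1)>0$. Since $W(0)=-g<0$, we get $0<\rho_j<1$, and (8) gives $J\subset A(z_{j+1})$. At $\rho=\rho_j$ the sum in (9) equals $(1-\rho_j)g\ne0$, so $A(z_{j+1})$ also contains an index outside $J$. $\square$

**THEOREM 3.3:** For every $z_0\in L$ and every choice of the minimizing step lengths, the MGNCG Algorithm, in exact arithmetic, stops at a minimizer $\bar z$ of $V_L$ after at most

$$(M+1)\left(1+\frac{K\,V_L(z_0)}{\mu^2}\right) \tag{10}$$

steps. If either of the problems (1), (2) has an optimal solution, then $\bar z$ is a pair of optimal solutions.

Proof) Suppose that $z_0,\dots,z_N$ are not critical. Let $s$ of the $N$ steps between them fall under Lemma 3.1. Since $V_L$ is nonnegative and no step increases it, $s\le KV_L(z_0)/\mu^2$. By Lemma 3.2 each of the other steps strictly enlarges the active set, so at most $M$ of them can occur in succession. Hence $N\le s+(s+1)M$, that is, $N+1\le(M+1)(s+1)$.

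The number of noncritical iterates is therefore at most (10), and the algorithm stops at a critical point $\bar z$. If either problem has an optimal solution, then $S$ is nonempty, so $V_L(\bar z)=0$ and $\bar z\in S$. $\square$

This contains Theorems 3.14 and 3.18 of [10]. The bound (10) is not claimed to be polynomial in the size of the problem.

## 4. CONSIDERATIONS FOR IMPLEMENTATION

Theorem 3.3 does not depend on how $\Delta_j$ and $\rho_j$ are found. For completeness we check, along the lines of [10], that the routines used there produce them in finitely many exact operations. We keep the notation for a single step.

### A. THE CONJUGATE GRADIENT ROUTINE

After its iterates are translated by $-z$, the recurrence [10, (27)] is the conjugate gradient method, started at $0$, for

$$G_J^tG_J\,\Delta=-G_J^t\,v(z).$$

It runs in the subspace $T=\mathrm{Im}\,G_J^t$, on which $G_J^tG_J$ is positive definite. By the theorem of Hestenes and Stiefel [6], the conjugate gradient method solves a symmetric positive definite system of dimension $k$ in at most $k$ steps. The unique solution in $T$ is the vector $-G_J^\dagger v(z)$ required in (4).

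### B. THE LINEAR SEARCH

We need a zero of the continuous, nondecreasing, piecewise linear function $W(\rho)=\langle v(z+\rho\Delta),w\rangle$. Call the zeros of the nonconstant functions $\phi_i(z)+\rho w_i$ knots. If $W(\rho)\neq0$, the affine function

$$t\mapsto\sum_{i\in A(z+\rho\Delta)}(\phi_i(z)+tw_i)\,w_i \tag{11}$$

equals $W(\rho)$ at $t=\rho$ and has positive slope. Let $\nu(\rho)$ be its zero. There are only finitely many possible values of $\nu$.

The routine of [10], with "go to 6" in its statement 6 read as "go to 7", stops as soon as a trial point is a zero of $W$. It starts at $\rho=1$ and replaces $\rho$ by $\nu(\rho)$ as long as $W(\rho)<0$. These values increase strictly, so this phase ends. As $W(0)<0$, it yields a zero or an interval $[\gamma,\Gamma]$ with $W(\gamma)<0<W(\Gamma)$.

Each later round tries the secant point $\rho$, then $\nu(\rho)$ if it lies inside the interval, and then the midpoint, shrinking the interval after each trial. If this never stopped, the intervals would shrink to a zero $\rho^*$ interior to all of them. Eventually they would contain no knot except possibly $\rho^*$. The function (11) at the next secant point $\rho$ would then agree with $W$ between $\rho$ and $\rho^*$. So $\nu(\rho)=\rho^*$ would be tried, a contradiction.

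### C. OTHER LEAST SQUARES SOLUTIONS

The relations (5) and (6) hold for every $\Delta\in L$ that minimizes $\|v(z)+G_J\Delta\|$. The choice of minimum norm was used only for (7). Hence Theorem 3.3 holds for any choice of least squares solutions that satisfies (7) with a fixed $K$.

When $L$ is the whole space, this includes solutions supported on linearly independent columns of $G_J$, since these have the form $\Delta=Xw_J$ with $X$ taken from a finite list of matrices. Such solutions are produced by QR factorization with column pivoting, which is used in [1].

## 5. APPLICATION

With $L$ the whole space, Theorem 3.3 gives the finite termination of Han's iteration [5] for an arbitrary finite system $Bz+h\ge0$. Equations are included by writing them as pairs of inequalities. The existence of a least squares solution is obtained at the same time, since it was never assumed.

For any $L$, the last iterate also decides consistency. If $V_L(\bar z)=0$, then $\bar z$ solves the system. Otherwise $u=-v(\bar z)$ is nonnegative, and (3) gives

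$$\langle u,\phi(z)\rangle=\langle u,\phi(\bar z)\rangle=-V_L(\bar z)<0\qquad\text{for all } z\in L,$$

which certifies that there is no solution in $L$. This passage from least squares to a theorem of the alternative is well known; see [2, 4].
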